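\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,array}

\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{assumption}{H}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\daw}{\delta_{\sf AW}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\cone}{cone}

\title{A Short Proof of the Fast Rates of the Online Frank-Wolfe Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lafond, Wai and Moulines proved an $O(\log^2 T/T)$ anytime bound and an
$O(\log^3 T/T)$ regret bound for two online Frank-Wolfe algorithms with a
strongly convex stochastic cost. Their theorem covers the plain algorithm when
the minimizer is an interior point, and the away-step algorithm on a polytope.
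We give a short, self-contained proof. The loss is bounded by a Huber function
of the duality gap, and the textbook Frank-Wolfe induction goes through inside
that function. One induction then handles both algorithms, with no preliminary
slow rate, no burn-in and no separate lemma for drop steps. The bounds obtained
are smaller than the original ones by a factor of order $\log T$.
\end{abstract}

\section{Introduction}

The Frank-Wolfe (FW) algorithm \cite{FW56} and its away-step (AW) variant
\cite{Wol70} minimize a smooth function over a convex set by solving linear
problems instead of computing projections. In their online versions, O-FW
\cite{HK12} and O-AW \cite{LWM15}, the gradient of the expected loss is
estimated from the losses seen so far, and the step sizes follow the schedule
$2/(t+1)$. The main theorem of Lafond, Wai and Moulines
\cite[Theorem~1]{LWM15} states that, for a strongly convex expected loss, the
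error at round $t$ is $O(\log^2 t/t)$ with high probability. It assumes an
interior minimizer for O-FW and a polytope for O-AW.

The difficulty is that prescribed steps need not decrease the error $h_t$, and
that two lower bounds on the duality gap are needed. One is of order $h_t$ and
is useful early. The other is of order $\sqrt{h_t}$ and is useful late. The
proof in \cite[Appendices~E and~F]{LWM15} derives a slow rate from the first
bound by induction. A second induction derives the fast rate, and falls back on
the slow one before a switching time. Both inductions are then repeated for
O-AW, each with its own lemma for drop steps. The geometric inequality for
polytopes is quoted from \cite{LJ15}.

We replace the two lower bounds by the single inequality $h_t\le\psi(G_t)$,
where $G_t$ is the gap and $\psi$ is a Huber function. A short lemma turns the
usual induction for a slow bound $h_t\le B_t$ into an induction for
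$h_t\le\psi(B_t)$. Since $\psi(x)=O(x^2)$, this is already the fast rate. The
geometric inequalities and the uniform bound on the gradient error are proved
here as well. Table~\ref{tab:proofs} compares the arguments. The separate
results of \cite{LWM15} on non-convex losses are not considered.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||p{3.7cm}|p{4.7cm}|c|}
\hline
 & Setting & Structure of the proof & Anytime bound\\
\hline
Lafond et al.\ \cite{LWM15} & Sampled gradients, FW and AW &
Four inductions, switching times, two drop-step lemmas & $O(\log^2 t/t)$\\
\hline
Wirth et al.\ \cite[\S3.2]{WKP23} & Exact gradients, FW, step $4/(t+4)$ &
Slow rate, burn-in, then a recursion lemma & $O(1/t^2)$\\
\hline
This work & Sampled gradients, FW and AW & One induction & $O(\log t/t)$\\
\hline
\end{tabular}
\caption{Proofs of fast rates with prescribed step sizes under strong convexity.}
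\label{tab:proofs}
\end{table}

\textbf{Related Works.}
The closest later analysis we know of is that of Wirth, Kerdreux and Pokutta
\cite{WKP23}, who treat FW and AW with exact gradients. For an interior
minimizer, they use the slow rate to reach a neighbourhood of the solution. They
then average the two gap bounds and solve the resulting recursion by an argument
of Bach \cite{Bac21}. Affine-invariant extensions for FW, again with exact
gradients, appear in \cite{WPP23}.

Several of our ingredients are known. The slow induction is classical
\cite{Jag13,FG16}. Inequality \eqref{eq:scaling} is due to Gu\'elat and Marcotte
\cite{GM86} for an interior minimizer, and to Lacoste-Julien and Jaggi
\cite[Theorem~3]{LJ15} for polytopes. Our proof of the latter condenses their
projection argument, using the tangent cone as in \cite[Lemma~3.1]{RZ20}. The
factor $\lambda\in[0,1]$ in the proof of Lemma~\ref{lem:gap} has counterparts in
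\cite{LJ13,LWM15,WPP24}. The count of drop steps follows \cite{LJ15,LWM15}, and
the covering argument follows \cite{SSSS09,LWM15}. Our contribution is to keep
the constraint $\lambda\le1$ when optimizing over $\lambda$, which produces
$\psi$, and to carry $\psi$ through the induction (Lemma~\ref{lem:step}). We are
not aware of an earlier use of this argument.

\textbf{Notation.}
We work in $\RR^n$ with a norm $\|\cdot\|$ and its dual $\|\cdot\|_\star$. The
constraint set $\C$ is compact and convex, and has more than one point. Its
diameter is $\rho$ for $\|\cdot\|_\star$ and $\bar\rho$ for $\|\cdot\|_2$. The
convex cone generated by a set $X$ is $\cone(X)$. Logarithms are natural.

\section{Problem Setup and Algorithms}\label{sec:setup}

Let $\omega_1,\omega_2,\dots$ be i.i.d. At round $t$ the learner plays
$\theta_t\in\C$ and then sees the differentiable function $f(\cdot;\omega_t)$.
The first action is any point of $\C$; in \cite{LWM15} it is $0$. The expected
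loss $f(\theta)=\mathbb{E}f(\theta;\omega_1)$ has a minimizer $\theta^\star$ on
$\C$. The error and the regret are
\[
h_t=f(\theta_t)-f(\theta^\star),\qquad \mathcal{R}_T=\frac1T\sum_{t=1}^T h_t .
\]
Put $F_t=t^{-1}\sum_{s\le t}f(\cdot;\omega_s)$, $\hat g_t=\nabla F_t(\theta_t)$
and $\gamma_k=2/(k+1)$. Both algorithms compute an extreme point $a_t^{\sf FW}$
minimizing $\ip{\hat g_t}{\cdot}$ over $\C$, and make an update
$\theta_{t+1}=\theta_t+\hat\gamma_t d_t$. A counter $k_t$, with $k_0=0$, records
how many steps of the schedule have been used.

\textbf{Online Frank-Wolfe (O-FW).}
Take $d_t=a_t^{\sf FW}-\theta_t$ and $\hat\gamma_t=\gamma_t$. For this algorithm
we set $k_t=t$ and $\A_t=\emptyset$.

\textbf{Online away-step Frank-Wolfe (O-AW).}
Here $\C$ is a polytope. From round $2$ on, $\theta_t$ is stored as a convex
combination of a set $\A_t$ of active vertices; initially $\A_1=\emptyset$. Let
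$a_t^{\sf AW}$ maximize $\ip{\hat g_t}{\cdot}$ over $\A_t$, and let $p$ be its
weight.
\begin{itemize}
\item If $\A_t=\emptyset$ or
$\ip{\hat g_t}{a_t^{\sf FW}-\theta_t}\le\ip{\hat g_t}{\theta_t-a_t^{\sf AW}}$,
take a \emph{FW step}: $d_t=a_t^{\sf FW}-\theta_t$, $k_t=k_{t-1}+1$,
$\hat\gamma_t=\gamma_{k_t}$, and $a_t^{\sf FW}$ becomes active.
\item Otherwise let $d_t=\theta_t-a_t^{\sf AW}$ and $\gamma_{\max}=p/(1-p)$. If
$\gamma_{\max}\ge\gamma_{k_{t-1}}$, take an \emph{AW step}: $k_t=k_{t-1}+1$ and
$\hat\gamma_t=\gamma_{k_t}$. If not, take a \emph{drop step}: $k_t=k_{t-1}$,
$\hat\gamma_t=\gamma_{\max}$, and $a_t^{\sf AW}$ leaves the active set.
\end{itemize}
If $p=1$ the first case applies, so $\gamma_{\max}$ is well defined. In the
second case the weight $p$ becomes $p-\hat\gamma_t(1-p)$, which is positive for
an AW step and zero for a drop step. Thus all active weights are positive for
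$t\ge2$.

Each drop step removes a vertex inserted by a FW step, so $t/2\le k_t\le t$.
Write $\tau_t=2/(k_{t-1}+2)$, which equals $\hat\gamma_t$ unless round $t$ is a
drop step. As $k_t\ge1$ for $t\ge1$, both algorithms satisfy
\begin{equation}\label{eq:steps}
\frac{2}{t+1}\le\tau_t\le\frac{4}{t+3}\le1,
\qquad
\hat\gamma_t\le\gamma_{k_t}\le\min\Big\{1,\frac32\tau_{t+1}\Big\}.
\end{equation}

\section{Main Results}

The two inequalities
\begin{equation}\label{eq:quad}
\frac\mu2\|\theta'-\theta\|_2^2\le
f(\theta')-f(\theta)-\ip{\nabla f(\theta)}{\theta'-\theta}
\le\frac L2\|\theta'-\theta\|_2^2
\end{equation}
define $\mu$-strong convexity (with $\mu>0$) and $L$-smoothness respectively. A
function with an $L$-Lipschitz gradient is $L$-smooth. A random variable $X$ is
$\sigma_D$-sub-Gaussian if $\mathbb{E}e^{sX}\le e^{s^2\sigma_D^2/2}$ for all
real $s$. As in \cite{LWM15}, O-FW is studied under H\ref{h:int} and O-AW under
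H\ref{h:poly}.

\begin{assumption}\label{h:int}
The Euclidean distance $\delta$ from $\theta^\star$ to the boundary of $\C$ is
positive.
\end{assumption}
\begin{assumption}\label{h:poly}
The set $\C$ is a polytope, with pyramidal width $\daw$.
\end{assumption}

The pyramidal width \cite[(8)--(9)]{LJ15} is the largest number such that
\begin{equation}\label{eq:width}
\max_{a\in K,\,v\in S}\ip{d}{a-v}\ge\daw\|d\|_2
\quad\text{for all } d\in\cone(K-\theta),
\end{equation}
whenever $K$ is a face of $\C$ (possibly $\C$ itself) and $\theta$ is a convex
combination, with positive weights, of a set $S$ of vertices of
$K$.\footnote{The formula printed in \cite{LWM15} lets $d$ range over
$\cone(\C-\theta)$. This can only decrease the constant, and so weaken the
bounds.} It is positive, because each of the finitely many polytopes
$K-\operatorname{conv}S$ contains $0$ and coincides near $0$ with the cone it
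generates, which contains $d$. By the Cauchy-Schwarz inequality,
$\daw\le\bar\rho$.

\medskip
\noindent\textbf{Regret Analysis.}
In this paragraph $\|\cdot\|=\|\cdot\|_\infty$, so $\rho$ is the $\ell_1$
diameter of $\C$. Fix $\epsilon\in(0,1)$ and put
\begin{equation}\label{eq:eta}
\sigma=2(\sigma_D+L\bar\rho),\qquad \eta_t=n\log(3t)+\log(4nt^2/\epsilon).
\end{equation}

\begin{Theorem}\label{thm:main}
Let $f$ be $\mu$-strongly convex and let every $\nabla f(\cdot;\omega)$ be
$L$-Lipschitz on $\C$ for $\|\cdot\|_2$. Suppose that, for each $\theta\in\C$,
the coordinates of $\nabla f(\theta;\omega_1)-\nabla f(\theta)$ are
$\sigma_D$-sub-Gaussian. Run O-FW under H\ref{h:int} or O-AW under
H\ref{h:poly}. Then, with probability at least $1-\epsilon$, for all $t\ge2$,
\begin{equation}\label{eq:main}
\text{(O-FW)}\quad
h_t\le\frac{(\sigma\rho+L\bar\rho^2)^2}{\mu\delta^2}\cdot\frac{\eta_t}{t},
\qquad\quad
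\text{(O-AW)}\quad
h_t\le\frac{8(2\sigma\rho+L\bar\rho^2)^2}{\mu\daw^2}\cdot\frac{\eta_t}{t}.
\end{equation}
On the same event $\mathcal{R}_T=O(\log^2T/T)$, and the bounds of
\cite[Theorem~1]{LWM15} hold: for all $t\ge2$,
\begin{equation}\label{eq:original}
\begin{aligned}
\text{(O-FW)}\quad h_t&\le
\Big(\frac{\sqrt{3/2}\,(\sigma_{grd}\rho+L\bar\rho^2)}{\delta\sqrt\mu}\Big)^2
\frac{\log(t)\log(nt/\epsilon)}{t},\\
\text{(O-AW)}\quad h_t&\le
\Big(\frac{(5/3)(2\sigma_{grd}\rho+L\bar\rho^2)}{\daw\sqrt\mu}\Big)^2
\frac{\log(t)\log(nt/\epsilon)}{t},
\end{aligned}
\end{equation}
where
$\sigma_{grd}=10\sqrt n\,(\sigma+L\bar\rho)=O(\max\{\sigma_D,L\bar\rho\}\sqrt n)$.
\end{Theorem}

The statement in \cite{LWM15} includes $t=1$. That case has to be excluded,
since the right-hand sides of \eqref{eq:original} vanish there. Lipschitz
gradients are what the proof in \cite{LWM15} uses, although its definition of
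smoothness is the upper inequality in \eqref{eq:quad} on all of $\RR^n$.
Remark~\ref{rem:onesided} proves the theorem under that reading too.

Randomness enters only through the following estimate, proved in
Appendix~\ref{app:net}.

\begin{Prop}\label{prop:net}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least
$1-\epsilon$,
\[
\|\nabla F_t(\theta)-\nabla f(\theta)\|_\infty\le\sigma\sqrt{\eta_t/(t+1)}
\quad\text{for all }\theta\in\C\text{ and }t\ge1 .
\]
\end{Prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event of Proposition~\ref{prop:net}, Theorem~\ref{thm:inexact} below
applies with $\alpha=1/2$. This gives \eqref{eq:main}, because $\tau_t\le2/t$
for O-FW and $\tau_t\le4/t$ for O-AW. Summing over $t$ gives
$\mathcal{R}_T\le h_1/T+O(\log^2T/T)$.

For $t\ge2$ we have $3t\le(nt/\epsilon)^3$ and
$4nt^2/\epsilon\le(nt/\epsilon)^4$. Hence
\[
8\eta_t\le56\,n\log(nt/\epsilon)\le100\,n\log(t)\log(nt/\epsilon).
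\]
Since $\bar\rho\le\rho$, we also have
$10\sqrt n\,(j\sigma\rho+L\bar\rho^2)\le j\sigma_{grd}\rho$ for $j=1,2$. So
\eqref{eq:main} implies \eqref{eq:original}.
\end{proof}

\noindent\textbf{Anytime Analysis.}
The rest of the argument is deterministic. The norm is now arbitrary, and the
algorithms may be run with any vectors $\hat g_t$ satisfying the following
condition.

\begin{assumption}\label{h:err}
There are $\alpha\in(0,1]$, $\sigma\ge0$ and a nondecreasing sequence
$\eta_t\ge1$ such that
$\|\hat g_t-\nabla f(\theta_t)\|\le\sigma(\eta_t/(t+1))^\alpha$ for all $t\ge1$.
\end{assumption}

To treat the two algorithms together, set
\[
(w,R)=(\delta,\rho)\ \text{ for O-FW},\qquad
(w,R)=(\daw/2,\,2\rho)\ \text{ for O-AW},\qquad
M=R\sigma+L\bar\rho^2 .
\]

\begin{Theorem}\label{thm:inexact}
Let $f$ be $L$-smooth and $\mu$-strongly convex on $\C$, and assume
H\ref{h:err}. Then O-FW under H\ref{h:int} and O-AW under H\ref{h:poly} satisfy
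\[
h_t\le\frac{M^2}{2\mu w^2}\,(\eta_t\tau_t)^{2\alpha}\qquad\text{for all }t\ge2 .
\]
\end{Theorem}

\begin{Remark}
For every $\alpha$, this improves on the intermediate bounds proved in
\cite{LWM15} for the same step sizes. For O-FW, the coefficient of
$M^2(\eta_t/(t+1))^{2\alpha}/(\mu\delta^2)$ is $2^{2\alpha-1}$ instead of
$(3/2)^{2\alpha}$. For O-AW, the bound in \cite[Appendix~B]{LWM15} is
\[
\frac{2\beta^2M^2}{\mu\daw^2}\Big(\frac{\eta_t}{k_{t-1}+2}\Big)^{2\alpha},
\qquad \beta=\frac{2+\alpha}{2-\alpha},
\]
and ours has $2^\alpha\le\beta$ in place of $\beta$. Section~3.1 of \cite{LWM15}
displays this bound with $t+1$ in place of $k_{t-1}+2$, omitting the factor of
up to $4^\alpha$ that the substitution costs. We recover that display only up to
the factor $(4^\alpha/\beta)^2\le16/9$. This does not affect
\eqref{eq:original}.
\end{Remark}

\section{Proof of Theorem~\ref{thm:inexact}}

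Define the set of available directions and the corresponding gap by
\[
D_t=(\C-\theta_t)\cup(\theta_t-\A_t),\qquad
G_t=\max_{d\in D_t}\ip{-\nabla f(\theta_t)}{d}.
\]
Since $f$ is convex and $\theta^\star-\theta_t\in D_t$,
\begin{equation}\label{eq:convex}
0\le h_t\le\ip{\nabla f(\theta_t)}{\theta_t-\theta^\star}\le G_t .
\end{equation}
In both algorithms $d_t$ minimizes $\ip{\hat g_t}{\cdot}$ over $D_t$, a set of
$\|\cdot\|_\star$-diameter at most $R$. So for each $d\in D_t$,
\[
\ip{\nabla f(\theta_t)}{d_t-d}\le\ip{\nabla f(\theta_t)-\hat g_t}{d_t-d}
\le R\,\|\hat g_t-\nabla f(\theta_t)\| .
\]
Choose $d$ attaining $G_t$. Smoothness, $\|d_t\|_2\le\bar\rho$ and H\ref{h:err}
give the usual descent inequality
\begin{equation}\label{eq:descent}
h_{t+1}\le h_t-\hat\gamma_tG_t+\hat\gamma_te_t,\qquad
e_t=R\sigma\Big(\frac{\eta_t}{t+1}\Big)^\alpha+\frac{\hat\gamma_t}{2}L\bar\rho^2 .
\end{equation}

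Let $\kappa=\mu w^2$. Since $2w\le\bar\rho$ and $\mu\le L$, we have
$\kappa\le L\bar\rho^2/4$. For $x\ge0$ define the Huber function
\begin{equation}\label{eq:psi}
\psi(x)=\max_{0\le\lambda\le1}\Big(\lambda x-\frac\kappa2\lambda^2\Big)
\le\frac{x^2}{2\kappa}.
\end{equation}

\begin{Lemma}\label{lem:gap}
For all $t\ge2$ we have $h_t\le\psi(G_t)$.
\end{Lemma}

\begin{proof}
Write $g=\nabla f(\theta_t)$ and $r=\|\theta_t-\theta^\star\|_2$. It suffices to
prove
\begin{equation}\label{eq:scaling}
\ip{g}{\theta_t-\theta^\star}\le(r/w)\,G_t .
\end{equation}
Indeed, with $\lambda=\min\{1,r/w\}$, strong convexity, \eqref{eq:convex} and
\eqref{eq:scaling} give
\[
h_t\le\ip{g}{\theta_t-\theta^\star}-\frac\mu2r^2
\le\lambda G_t-\frac\kappa2\lambda^2\le\psi(G_t).
\]

For O-FW, the ball of radius $\delta$ around $\theta^\star$ lies in $\C$. Hence
$G_t\ge\ip{g}{\theta_t-\theta^\star}+\delta\|g\|_2\ge\delta\|g\|_2$, and
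\eqref{eq:scaling} follows from the Cauchy-Schwarz inequality.

For O-AW, write $-g=d+z$, where $d$ is the Euclidean projection of $-g$ onto the
polyhedral cone $\cone(\C-\theta_t)$. Then $\ip{z}{d}=0$, and
$\ip{z}{a-\theta_t}\le0$ for all $a\in\C$. So
$K=\{a\in\C:\ip{z}{a-\theta_t}=0\}$ is a face of $\C$. It contains $\A_t$
because the active weights are positive, and $d\in\cone(K-\theta_t)$ because
$\ip{z}{d}=0$. For $a\in K$ and $v\in\A_t$ we have $\ip{z}{a-v}=0$, so
\[
\ip{d}{a-v}=\ip{-g}{a-\theta_t}+\ip{-g}{\theta_t-v}\le2G_t .
\]
By \eqref{eq:width}, $\|d\|_2\le G_t/w$. Therefore
$\ip{g}{\theta_t-\theta^\star}=\ip{d+z}{\theta^\star-\theta_t}\le r\|d\|_2
\le(r/w)G_t$.
\end{proof}

The next lemma carries $\psi$ through one step. Its condition (b) is the
recursion of the classical slow analysis.

\begin{Lemma}\label{lem:step}
Let $\gamma\in[0,1]$ and $G,B,e\ge0$, and suppose that
\[
\text{\rm(a)}\quad B'\ge e+\gamma\kappa/2,\qquad\qquad
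\text{\rm(b)}\quad B'\ge(1-\gamma)B+\gamma e .
\]
If $h\le\psi(G)$ and $h\le\psi(B)$, then $h-\gamma G+\gamma e\le\psi(B')$.
\end{Lemma}

\begin{proof}
Let $x=\min\{G,B\}$, and let $\lambda$ attain the maximum defining $\psi(x)$.
Then
\[
h-\gamma G+\gamma e\le(\lambda-\gamma)x+\gamma e-\kappa\lambda^2/2 .
\]
If $\lambda\le\gamma$, the right-hand side is at most $\gamma e$, and
$\gamma e\le\gamma B'-\kappa\gamma^2/2\le\psi(B')$ by (a).

If $\lambda>\gamma$, then $(\lambda-\gamma)B+\gamma e\le\lambda B'$. Indeed,
this inequality is affine in $\lambda$, and it holds at $\lambda=\gamma$ by (a)
and at $\lambda=1$ by (b). So the right-hand side is at most
$\lambda B'-\kappa\lambda^2/2\le\psi(B')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inexact}]
Put $B_t=M(\eta_t\tau_t)^\alpha$. We first check (a) and (b) for
$(\gamma,e,B,B')=(\hat\gamma_t,e_t,B_t,B_{t+1})$ and every $t\ge1$. By
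$\kappa\le L\bar\rho^2/4$ and \eqref{eq:steps},
\[
e_t+\frac{\hat\gamma_t\kappa}{2}
\le R\sigma\Big(\frac{\eta_t}{t+1}\Big)^\alpha+\frac58\hat\gamma_tL\bar\rho^2
\le R\sigma(\eta_t\tau_{t+1})^\alpha+L\bar\rho^2\tau_{t+1}\le B_{t+1},
\]
which is (a). At a drop step $\tau_{t+1}=\tau_t$, so $B_t\le B_{t+1}$ and (b)
follows from (a). At any other step $\hat\gamma_t=\tau_t$, and
$e_t\le M(\eta_t\tau_t/2)^\alpha$ by \eqref{eq:steps}. Concavity of
$x\mapsto x^\alpha$ then gives
\[
(1-\tau_t)B_t+\tau_te_t\le M\eta_t^\alpha\,(\tau_t-\tau_t^2/2)^\alpha\le B_{t+1}.
\]
The last inequality holds because, with $m=k_{t-1}+2$, we have
$\tau_t-\tau_t^2/2=2(m-1)/m^2\le2/(m+1)=\tau_{t+1}$. This is (b).

We now show by induction that $h_t\le\psi(B_t)$ for all $t\ge2$. Since
$\hat\gamma_1=1$, inequalities \eqref{eq:convex}, \eqref{eq:descent} and (a)
give $h_2\le e_1\le B_2-\kappa/2\le\psi(B_2)$. If $h_t\le\psi(B_t)$ for some
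$t\ge2$, then \eqref{eq:descent} and Lemmas~\ref{lem:gap} and~\ref{lem:step}
give $h_{t+1}\le\psi(B_{t+1})$. Finally, \eqref{eq:psi} yields
$h_t\le B_t^2/(2\kappa)$, which is the theorem.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:net}}\label{app:net}

Write $\xi_t=\nabla F_t-\nabla f$. Let $N_t$ be a maximal subset of $\C$ whose
points are more than $\bar\rho/t$ apart in $\|\cdot\|_2$. Every point of $\C$ is
within $\bar\rho/t$ of $N_t$, and comparing volumes of balls gives
$|N_t|\le(2t+1)^n\le(3t)^n$.

At a fixed point, each coordinate of $\xi_t$ is an average of $t$ independent
$\sigma_D$-sub-Gaussian variables. By the Chernoff bound, its absolute value
exceeds $\sigma_D\sqrt{2\eta_t/t}$ with probability at most $2e^{-\eta_t}$. The
probability that this happens for some $t$, some point of $N_t$ and some
coordinate is at most
\[
\sum_{t\ge1}2n(3t)^ne^{-\eta_t}=\sum_{t\ge1}\frac{\epsilon}{2t^2}<\epsilon .
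\]
The map $\xi_t$ is $2L$-Lipschitz and $\eta_t\ge2$. So outside this event, for
all $\theta\in\C$ and $t\ge1$,
\[
\|\xi_t(\theta)\|_\infty
\le\sigma_D\sqrt{\frac{2\eta_t}{t}}+\frac{2L\bar\rho}{t}
\le(\sigma_D+L\bar\rho)\sqrt{\frac{2\eta_t}{t}}
\le\sigma\sqrt{\frac{\eta_t}{t+1}} .
\]
This proves the proposition. The logarithm saved over \cite{LWM15} comes only
from keeping $\eta_t$ as a sum of two logarithms instead of bounding it by a
product.

\begin{Remark}[One-sided smoothness]\label{rem:onesided}
Suppose that each $f(\cdot;\omega)$ satisfies only the upper inequality in
\eqref{eq:quad}, and that the hypotheses are imposed on all of $\RR^n$. Then
Proposition~\ref{prop:net}, and hence Theorem~\ref{thm:main}, hold with
$\sigma=13(\sigma_D+L\bar\rho)$.

To see this, put $r=\rho/t$. Take for $N_t$ an $r$-net, for $\|\cdot\|_1$, of
the $\ell_1$ ball of radius $3\rho$ around $\theta_1$, with
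$|N_t|\le(6t+1)^n\le(3t)^{2n}$. The union bound above, with $2\eta_t$ in place
of $\eta_t$, gives $\|\xi_t(q)\|_\infty\le2\sigma_D\sqrt{\eta_t/t}$ for all $t$
and all $q\in N_t$. Given $\theta\in\C$, choose a signed basis vector $u$ with
$\ip{\xi_t(\theta)}{u}=\|\xi_t(\theta)\|_\infty$, and $q\in N_t$ with
$\|\theta-2ru-q\|_1\le r$. Smoothness of $F_t$ and convexity of $f$ imply
$\ip{\xi_t(\theta)-\xi_t(q)}{\theta-q}\le L\|\theta-q\|_2^2$. Hence
\[
r\|\xi_t(\theta)\|_\infty\le\ip{\xi_t(\theta)}{\theta-q}
\le3r\|\xi_t(q)\|_\infty+9Lr^2 .
\]
As $\rho\le\sqrt n\,\bar\rho$ and $n\le\eta_t$, we obtain
$\|\xi_t(\theta)\|_\infty\le9(\sigma_D+L\bar\rho)\sqrt{\eta_t/t}
\le\sigma\sqrt{\eta_t/(t+1)}$.
\end{Remark}

\end{document}
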